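# The Quadratic Cost of Coreset Markov Chain Monte Carlo with Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset MCMC learns the weights of a Bayesian coreset of size $M$ using draws from the current coreset posterior. Its convergence guarantees leave open how the training cost depends on the dataset size $N$. We show that projected stochastic gradient descent on nonnegative weights can need order $N^2$ data accesses, that is, order $N$ passes over the data. This happens even when an exact coreset exists, the draws are exact, and each learning rate is chosen with knowledge of the optimal weights and all previous iterations. Our main example is a Beta–Bernoulli model with a fixed number of balanced groups, two chains, and a large enough uniformly drawn coreset. For subsample sizes up to $N/2$, the optimal cost of reaching KL divergence $\varepsilon$ there is $\Theta(N^2/\sqrt\varepsilon)$ when $N^{-1/2}\le\varepsilon\lesssim 1/M$. Full-data gradients do not remove the factor $N^2$. For any number of chains, we prove a quadratic lower bound for subsampled gradients in mean square. It requires approximate scale invariance and an overweighted initialization, which occur with positive probability in linear regression.

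## 1 INTRODUCTION

Every transition of a standard Markov chain Monte Carlo (MCMC) sampler reads all $N$ observations. Reading a random subsample makes transitions cheaper, but for broad classes of samplers the total cost remains essentially linear in $N$ (Johndrow et al., 2020; Pillai et al., 2024). A *Bayesian coreset* (Huggins et al., 2016) moves the expense to a training phase, which finds a weighted subset of $M\ll N$ points that can stand in for the data afterwards.

The required coreset size is increasingly well understood. A small uniform subsample supports an exact coreset in exponential families, and a nearly exact one in other smooth models (Naik et al., 2022). Campbell (2024) gives more general upper bounds, along with lower bounds on coreset size. These results concern the existence of good weights. The cost of finding them is a separate matter.

*Coreset MCMC* (Chen and Campbell, 2024) finds weights by alternating stochastic gradient steps with MCMC steps on the coreset posterior. Given an exact coreset and conditions on mixing and noise, its authors prove that projected stochastic gradient descent (SGD) converges linearly with full-data gradients and sublinearly with subsampling. Chen et al. (2024) prove a sublinear rate for a tuning-free optimizer. The constants in these results depend on $N$ in an unspecified way. A heuristic calculation for a Gaussian location model in Chen and Campbell (2024) suggests that $O(\log N)$ passes over the data suffice.

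This work shows that order $N$ passes can be necessary for every choice of learning rates, in a model as simple as an A/B test. In that model we determine the optimal cost with subsampled gradients up to a constant factor, in both $N$ and the target accuracy. With $d$ groups, a coreset of size $M\asymp d\log d$ can be exact. Yet with constant probability the KL divergence remains at least of order $d/\log d$ until the cost is quadratic in $N$. We also give a lower bound for general models and any number of chains. To our knowledge, no superlinear lower bound for Coreset MCMC was previously known.

The cause is an approximate symmetry: rescaling the weights changes the width of the coreset posterior but barely moves it. Under exact scale invariance, SGD can only increase the norm of its iterate (Arora et al., 2019). The balance between this effect and weight decay has been studied for neural networks (Kunin et al., 2021; Ziyin et al., 2024). We borrow this observation. What is new is to identify the symmetry in the coreset objective and derive from it a sharp complexity bound that survives projection and arbitrarily large adaptive steps. Lower bounds for SGD with adaptive steps are known for specially constructed objectives (Drori and Shamir, 2020), whereas here the objective and the noise come from a standard statistical model.

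All our results concern SGD with a scalar learning rate, nonnegative weights, and exact posterior draws. They do not cover coordinatewise optimizers such as ADAM, which Chen and Campbell use in their experiments.

## 2 BACKGROUND

Let $\pi_0$ be a prior and $\ell_1,\dots,\ell_N$ the log-likelihoods of the observations, the first $M$ of which form the coreset. Write
$$\ell=(\ell_1,\dots,\ell_M)^\top,\qquad L=\sum_{n=1}^N\ell_n,\qquad L_w=\sum_{m=1}^M w_m\ell_m .$$
The posterior is $\pi\propto e^{L}\pi_0$ and the coreset posterior is $\pi_w\propto e^{L_w}\pi_0$. Following Campbell and Beronov (2019), the goal is to minimize $\mathrm{KL}(w)=\mathrm{KL}(\pi_w\|\pi)$ over $w\ge0$. Its gradient is $\operatorname{Cov}_w(\ell,L_w-L)$, where the subscript denotes covariance under $\pi_w$.

At iteration $t$, Coreset MCMC has $K\ge2$ chain states $\theta_{t1},\dots,\theta_{tK}$ and a fresh subsample $\mathcal S_t\subseteq[N]$ of size $S_t$, drawn uniformly without replacement. With $\widehat{\operatorname{Cov}}$ the unbiased sample covariance over the $K$ states, it sets
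$$g_t=\widehat{\operatorname{Cov}}\Big(\ell,\;L_{w_t}-\frac N{S_t}\sum_{n\in\mathcal S_t}\ell_n\Big),\qquad w_{t+1}=(w_t-\gamma_tg_t)_+,\tag{1}$$
starting from $w_0=(N/M)\mathbf 1$. Throughout, $h_+$, $h_-=(-h)_+$ and $|h|$ are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

## 3 THE COST OF CORESET MCMC

### 3.1 Setup

**Kernel:** Given the past, the states $\theta_{tk}$ are independent draws from $\pi_{w_t}$, independent of $\mathcal S_t$. Slow convergence therefore cannot be attributed to slow mixing.

**Tuning:** A *tuning rule* selects $\gamma_t\ge0$ and $S_t\in[N]$ before the states and subsample of iteration $t$ are drawn. It may use the whole dataset, the optimal weights, and everything generated in earlier iterations. The learning rates need not be bounded or monotone.

**Cost:** We count data accesses, $\operatorname{cost}(t)=S_0+\dots+S_{t-1}$. Each access entails $K$ log-likelihood evaluations. Sampling and all other computation are free.

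### 3.2 Lower Bound Analysis

We begin with general models; proofs are in Appendix A. Assume that $\pi_w$ is proper and that every $\ell_n$ has finite variance under it, for all $w\ge0$.

**Assumption 3.1** (Positive exact coreset). There is a $w^\star$ with positive entries such that $L-L_{w^\star}$ is constant.

Call $A\subseteq[M]$ a *block* if $\operatorname{Cov}_w(\ell_m,\ell_{m'})=0$ for all $m\in A$, $m'\in[M]\setminus A$ and $w\ge0$. The set $[M]$ is always a block. Fix a nonempty block and define
$$s(w)=\frac1{N(N-1)}\sum_{n\ne n'}\big\|\operatorname{Cov}_w(\ell_A,\ell_n-\ell_{n'})\big\|_1,\qquad \omega=\min_{m\in A}\frac{w^\star_m}{\|w^\star_A\|}.$$

**Assumption 3.2** (Approximate scale invariance). There is a $\Lambda>0$ such that $\|\operatorname{Cov}_w(\ell_A,L_w)\|\le\Lambda\, s(w)$ for all $w\ge0$.

The covariance on the left is the derivative of $\mathbb E_{\pi_{\beta w}}\ell_A$ at $\beta=1$. The quantity $s(w)$ measures the first-order effect on the same expectation of exchanging one observation for another. Assumption 3.2 thus compares rescaling all the weights with changing a single data point. It can hold with $\Lambda$ independent of $N$ because rescaling hardly moves the posterior.

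**Theorem 3.3.** *Suppose Assumptions 3.1 and 3.2 hold, $N\ge(6\Lambda/\omega)^2$, and $\|w_A^\star\|\le(1-\delta)\|w_{0A}\|$ for some $\delta\in(0,1)$. For every $K\ge2$ and every tuning rule with constant subsample size $S\le N/2$,*
$$\mathbb E\|w_t-w^\star\|^2\ge\frac{\delta^2}4\|w_{0A}\|^2\qquad\text{whenever}\qquad St\le\frac{\delta\,\omega^2}{576\,\Lambda^2}\,N^2 .$$

In the proof, the mean gradient reduces $\|w_A\|^2$ by a small amount proportional to $\gamma_t$. Subsampling noise increases it by an amount proportional to $\gamma_t^2/S$. The best compromise makes relative progress of order $S/N^2$ per iteration, however many chains are used. The hypotheses hold in an ordinary regression problem.

**Proposition 3.4.** *Consider the model $\theta\sim\mathcal N(0,I_d)$, $Y_n\sim\mathcal N(X_n^\top\theta,1)$, with $M=d(d+3)/2$ and $A=[M]$. Let the pairs $(X_n,Y_n)$ be i.i.d. from a positive density with finite second moments. With positive probability, the exact coreset is unique and the hypotheses of Theorem 3.3 hold for all large $N$, with $\Lambda$, $1/\omega$ and $1/\delta$ bounded in $N$.*

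### 3.3 Sharp Rates in a Representative Model

Theorem 3.3 concerns weights rather than posteriors, and holds only in mean square. It also needs an overweighted initialization. We now address all three points in a model where the optimal cost can be determined. Proofs are in Appendix B.

Each observation belongs to one of $d\ge2$ groups and has a binary response. Responses in group $j$ are $\mathrm{Bernoulli}(\theta_j)$, and the $\theta_j$ have independent uniform priors. Every $\pi_w$ is a product of Beta distributions, so one Gibbs sweep produces an exact draw. We take $K=2$, as in the regression experiments of Chen and Campbell (2024).

Let $p_{ji}$ and $\mu_{ji}$ be the fractions of the dataset and of the coreset in *cell* $(j,i)$, meaning group $j$ with response $i\in\{0,1\}$. We assume throughout that
$$\tfrac1{4d}\le p_{ji}\le\tfrac1d ,$$
and call the coreset *balanced* if $\frac1{8d}\le\mu_{ji}\le\frac2d$ for every cell. The iterates (1) are constant on cells. For a balanced coreset, the unique exact weight vector $w^\star$ with this property equals $Np_{ji}/(M\mu_{ji})$ on cell $(j,i)$.

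For a balanced coreset, the points of group $j$ form a block $A_j$ that satisfies Assumption 3.2 with $\Lambda=16d^2$. Define its initial excess by
$$\delta_j=\log\big(\|w_{0A_j}\|^2/\|w^\star_{A_j}\|^2\big).$$

**Theorem 3.5.** *For $d\ge2$ and $\alpha\in(0,1)$ there are $c,N_0>0$ with the following property. Suppose $N\ge N_0$, the coreset is balanced, and $N^{-1/4}\le\delta\le1$. For every tuning rule, with probability at least $1-\alpha$,*
$$\mathrm{KL}(w_t)\ge\frac{\delta^2}{864}\,\#\{j:\delta_j\ge3\delta\}\qquad\text{for all } t \text{ with }\operatorname{cost}(t)\le c\,\delta N^2 .$$
*If the rule always takes $S_t\le N/2$, the budget $c\,\delta N^2$ can be replaced by $cN^2/\delta$.*

The second bound is attained by a monotone learning rate sequence.

**Theorem 3.6.** *For $d\ge2$ and $\alpha\in(0,1)$ there are $c,C,N_0>0$ with the following property. Suppose $N\ge N_0$, the coreset is balanced, and $\|w_0-w^\star\|\le c\|w_0\|$. For every constant subsample size $S\in[N]$ and every $\varepsilon\in[N^{-1/2},1]$, there are a nonincreasing sequence $(\gamma_t)$ and a time $t$, depending only on $(d,\alpha,N,M,S,\varepsilon)$, such that*
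$$St\le CN^2/\sqrt\varepsilon,\qquad \mathbb P\big(\mathrm{KL}(w_t)\le\varepsilon\big)\ge1-\alpha .$$

A uniformly drawn coreset is nearly representative, but almost always overweights some group. Both theorems therefore apply to it.

**Corollary 3.7.** *Draw the coreset uniformly without replacement, and include this draw in all probabilities.*

*(a) For $d\ge2$ and $\alpha\in(0,1)$ there are $c,C,M_0>0$ such that each of the following holds with probability at least $1-\alpha$ when $M\ge M_0$ and $N^{-1/2}\le\varepsilon\le c/M$:*

- *Any given tuning rule needs cost at least $cN^2/\sqrt M$ to reach $\mathrm{KL}\le\varepsilon$.*
- *Any given rule with all $S_t\le N/2$ needs cost at least $cN^2/\sqrt\varepsilon$.*
- *For any given $S$, the sequence in Theorem 3.6 (applied with $\alpha/2$) reaches $\mathrm{KL}\le\varepsilon$ at cost at most $CN^2/\sqrt\varepsilon$.*

*(b) There are absolute constants $c_0,C_0>0$ such that the following holds for $M\ge C_0d\log d$, $N\ge N_0(d,M)$ and every tuning rule. With probability at least $c_0$, an exact coreset exists and yet*
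$$\mathrm{KL}(w_t)\ge c_0\,d^2/M\qquad\text{for all } t\text{ with }\operatorname{cost}(t)\le c(d)\,N^2/\sqrt M .$$

**Effect of coreset size ($M$):** Order $d\log d$ points suffice to represent the posterior exactly. By part (b), at that size the algorithm can retain error of order $d/\log d$. Among fixed sizes above this threshold, reliably reaching error $\varepsilon$ at cost $o(N^2)$ requires $M\gtrsim d^2/\varepsilon$.

**Effect of subsampling ($S$):** The optimal cost has the same order for all $S\le N/2$. Larger subsamples permit proportionally larger steps and yield no further gain. For $S>N/2$ our bounds match in $N$ but not in $\varepsilon$.

**Effect of the feasible region:** The Gaussian location example of Chen and Campbell (2024) imposes $\sum_mw_m=N$. In that model this makes the posterior covariance exact for every feasible $w$, so the slow direction is absent. Our results do not contradict their theorems, whose constants may depend on $N$.

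**Effect of preconditioning:** Finding the weights is itself easy. Take $K=2d+1$ and $S=N$, and let $G=\widehat{\operatorname{Cov}}(\ell,\ell)$, so that $g_0=G(w_0-w^\star)$. The constant function and the $2d$ cell log-likelihoods are analytic and linearly independent. Hence the range of $G$ is almost surely the space of cell-constant vectors, and $w_0-G^{\dagger}g_0=w^\star$. This is the step of Naik et al. (2022) without regularization, and it takes one pass over the data.

## 4 CONCLUSION

An exact coreset and perfect mixing do not make Coreset MCMC with projected SGD efficient in $N$. In a Beta–Bernoulli model its optimal training cost is quadratic, while a single preconditioned step has linear cost. The difficulty lies in learning the width of the posterior, and adaptive learning rates cannot overcome it. A general subquadratic guarantee must therefore rely on some change to the setting studied here. Coordinatewise optimizers, variance reduction, and a sum constraint on the weights are natural candidates, and our results leave them open.

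## References

Arora, S., Li, Z., and Lyu, K. (2019). Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139.

Campbell, T. (2024). General bounds on the quality of Bayesian coresets. *NeurIPS*.

Campbell, T. and Beronov, B. (2019). Sparse variational inference: Bayesian coresets from scratch. *NeurIPS*.

Chen, N. and Campbell, T. (2024). Coreset Markov chain Monte Carlo. *AISTATS*. arXiv:2310.17063.

Chen, N., Huggins, J., and Campbell, T. (2024). Tuning-free coreset Markov chain Monte Carlo via Hot DoG. arXiv:2410.18973.

Drori, Y. and Shamir, O. (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5.

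Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Huggins, J., Campbell, T., and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. *NeurIPS*.

Johndrow, J., Pillai, N., and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D., and Tanaka, H. (2021). Neural mechanics: symmetry and broken conservation laws in deep learning dynamics. *ICLR*.

Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22.

Naik, C., Rousseau, J., and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*.

Pillai, N., Smith, A., and Zaman, A. (2024). No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952.

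Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica*, 58.

Ziyin, L., Wang, M., Li, H., and Wu, L. (2024). Parameter symmetry and noise equilibrium of stochastic gradient descent. arXiv:2402.07193.

## A PROOFS

For vectors $z\ge0$ and $h$,
$$\|(z-h)_+\|^2\ge\|z\|^2-2\langle z,h\rangle+\|h_-\|^2.\tag{2}$$
This follows by checking each coordinate in the cases $h<0$, $0\le h\le z$ and $h>z$.

**Proof of Theorem 3.3.** Condition on the past and restrict all vectors to $A$. Put $\Gamma=\operatorname{Cov}_w(\ell_A,\ell_A)$ and $s=s(w)$. Since $A$ is a block, $\mathbb Eg=\Gamma(w-w^\star)$ and $\|\Gamma w\|\le\Lambda s$. Using $\Gamma\succeq0$,
$$\langle w,\mathbb Eg\rangle\le\Lambda s\|w-w^\star\|,\qquad\langle w^\star,\mathbb Eg\rangle\le\Lambda s\|w^\star\|.\tag{3}$$

Generate the subsample by drawing distinct indices $I_1,I_1',\dots,I_S,I_S'$ uniformly and keeping one from each pair according to an independent fair sign $\epsilon_i$. Let $b_{im}=\operatorname{Cov}_w(\ell_m,\ell_{I_i}-\ell_{I_i'})$. Given the indices and signs, the mean of $g_m$ is $-\frac N{2S}\sum_i\epsilon_ib_{im}$ plus a term that does not depend on the signs.

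For symmetric $Z$ and constant $a$, we have $\mathbb E|a+Z|\ge\mathbb E|Z|$. Khinchin's inequality (Szarek, 1976) gives $\mathbb E|\sum_i\epsilon_ib_i|\ge\|b\|/\sqrt2\ge\|b\|_1/\sqrt{2S}$. Combining these with Jensen's inequality and summing over $m$,
$$\mathbb E\|g\|_1\ge\frac{Ns}{3\sqrt S}.$$
Since $2g_-=|g|-g$, the second bound in (3) and $\sqrt N\ge6\Lambda/\omega$ yield
$$2\langle w^\star,\mathbb Eg_-\rangle\ge\|w^\star\|\,s\Big(\frac{\omega N}{3\sqrt S}-\Lambda\Big)\ge\|w^\star\|\frac{\omega Ns}{6\sqrt S}.$$
Thus $\mathbb E\|g_-\|^2\ge\omega^2N^2s^2/(144S)$. By (2) and (3), the next iterate $w'$ satisfies
$$\mathbb E\|w'\|^2\ge\|w\|^2-2\gamma\Lambda s\|w-w^\star\|+\frac{\gamma^2\omega^2N^2s^2}{144S}\ge\|w\|^2-\rho\|w-w^\star\|^2,$$
where $\rho=144\Lambda^2S/(\omega^2N^2)$ and the last step minimizes over $\gamma s$.

Both $w$ and $w^\star$ are nonnegative, so $\|w-w^\star\|^2\le\|w\|^2+\|w^\star\|^2$. Hence $u_t=\mathbb E\|w_t\|^2+\|w^\star\|^2$ satisfies $u_{t+1}\ge(1-\rho)u_t$. The assumed bound on $St$ says that $\rho t\le\delta/4$, and therefore
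$$\mathbb E\|w_t\|^2\ge(1-2\rho t)\|w_0\|^2\ge(1-\delta/2)^2\|w_0\|^2 .$$
The triangle inequality in $L^2$ gives $(\mathbb E\|w_t-w^\star\|^2)^{1/2}\ge\frac\delta2\|w_0\|$. ∎

**Proof of Proposition 3.4.** Up to a constant, $\ell_n=\langle\phi_n,T(\theta)\rangle$, where $\phi_n=(Y_nX_n,X_nX_n^\top)$ and $T(\theta)=(\theta,-\theta\theta^\top/2)$ lie in a space of dimension $M$. The matrix $\Phi$ with rows $\phi_1,\dots,\phi_M$ is almost surely invertible. Constants below may depend on these $M$ points.

Write $\pi_w=\mathcal N(m_w,V_w)$, where $V_w\preceq I$. A weighted least squares solution is a convex combination of the solutions of the nonsingular square subsystems (Ben-Tal and Teboulle, 1990). Applying this to the equations $\theta=0$ and $X_m^\top\theta=Y_m$ shows that $m_w$ is bounded over $w\ge0$. Up to a constant,
$$L_w=-\tfrac12(\theta-m_w)^\top V_w^{-1}(\theta-m_w)+\tfrac12\|\theta\|^2 .$$
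The covariance of $\ell_m$ with the first term is $\frac12X_m^\top V_wX_m$. Both $\ell_m$ and $\|\theta\|^2$ have variance $O(\|V_w\|)$. Hence $\|\operatorname{Cov}_w(\ell,L_w)\|\le C\|V_w\|$.

Next, $s(w)$ is the value at $\Gamma=\operatorname{Cov}_w(T,T)$ of the seminorm
$$\Gamma\mapsto\frac1{N(N-1)}\sum_{n\ne n'}\|\Phi\Gamma(\phi_n-\phi_{n'})\|_1 .$$
By the strong law for U-statistics, these seminorms converge almost surely. The convergence is uniform on the unit sphere because their Lipschitz constants stay bounded. The limit is a norm, since the law of $\phi_n$ is not supported on an affine hyperplane. For all large $N$ and all $w$, it follows that $s(w)\ge c\|\operatorname{Cov}_w(T,T)\|\ge c\|V_w\|$. This proves Assumption 3.2 with bounded $\Lambda$.

Finally, the unique exact weights satisfy $w^\star/N\to\Phi^{-\top}\mathbb E\phi$. Start with any $M$ points whose features form a basis. For invertible $B$, the substitution $(X,Y)\mapsto(BX,Y+\beta^\top X)$ acts linearly and invertibly on features. Choose $B$ and then $\beta$ so that the transformed features sum to $2M\,\mathbb E\phi$. This is possible because $\sum_mX_mX_m^\top$ and $\mathbb EXX^\top$ are positive definite.

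For the resulting coreset, $\Phi^{-\top}\mathbb E\phi=\mathbf 1/(2M)$, which is half of $w_0/N$. By continuity, the limit has positive entries and norm below $\frac34\|w_0\|/N$ on an open set of coresets. This set has positive probability. ∎

## B BETA–BERNOULLI EXAMPLE

Unless stated otherwise, the coreset is balanced, $c$ and $C$ are positive constants depending only on $d$, and $N$ is large in terms of $d$. The symbol $\asymp$ hides such constants. We use the fact that a convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4).

### B.1 Preliminaries

**Lemma B.1.** *Let $\theta\sim\mathrm{Beta}(b_1,b_0)$ with $b_0,b_1\ge1$ and $b=b_0+b_1$. For $F=k_1\log\theta+k_0\log(1-\theta)$, put*
$$Q=P+\max_i\frac{k_i^2}{b_i^2},\qquad P=\frac{(k_1b_0-k_0b_1)^2}{b_0b_1b}.$$
*Then $Q/12\le\operatorname{Var}F\le2Q$, and $\mathbb E(F-\mathbb EF)^8\le C(\operatorname{Var}F)^4$ for an absolute constant $C$.*

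*Proof.* Let $\psi'$ be the trigamma function and $H(x)=x^2\psi'(x)-x$. Standard bounds give $\frac12<H(x)<\min\{1,\frac12+\frac1{6x}\}$ for $x>0$. With $t_i=k_i/b_i$ and $\bar t=(k_0+k_1)/b$,
$$\operatorname{Var}F=\sum_ik_i^2\psi'(b_i)-(k_0+k_1)^2\psi'(b)=P+\sum_it_i^2H(b_i)-\bar t^{\,2}H(b).$$
The upper bound follows, in fact for all $b_0,b_1>0$.

For the lower bound, say $|t_1|\ge|t_0|$. Then $|\bar t|\le|t_1|$, $H(b)\le7/12$, and $P=(t_1-t_0)^2b_0b_1/b\ge(t_1-t_0)^2/2$. Since $(t_1-t_0)^2/4+t_0^2/2\ge t_1^2/6$, we get $\operatorname{Var}F\ge P/2+t_1^2/12$.

For the moment bound, scale $F$ so that $Q=1/4$. Tilting by $e^{uF}$ with $|u|\le1$ replaces $b_i$ by $b_i+uk_i\ge b_i/2$ and preserves $k_1b_0-k_0b_1$. The tilted variance is therefore at most $16Q=4$. This variance is the second derivative of the cumulant generating function, so $\mathbb Ee^{\pm(F-\mathbb EF)}\le e^2$. As $\operatorname{Var}F\ge1/48$, the claim follows. ∎

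Write $\ell_{j1}=\log\theta_j$ and $\ell_{j0}=\log(1-\theta_j)$. Let $a_{ji}$ be the total weight on cell $(j,i)$, and put $a^\star_{ji}=Np_{ji}$, $n_j=a_{j0}+a_{j1}$ and $b_{ji}=a_{ji}+1$. Under $\pi_w$, $\theta_j\sim\mathrm{Beta}(b_{j1},b_{j0})$. The bounds $1/x<\psi'(x)<1/x+1/x^2$ give
$$|\operatorname{Cov}_w(\ell_{ji},L_w)|=|a_{ji}\psi'(b_{ji})-n_j\psi'(n_j+2)|\le\frac2{b_{ji}},\qquad|\operatorname{Cov}_w(\ell_{ji},\ell_{j1}-\ell_{j0})|=\psi'(b_{ji})\ge\frac1{b_{ji}}.\tag{4}$$
At least a fraction $1/(8d^2)$ of the ordered pairs of observations have one member in each cell of group $j$. So (4) verifies Assumption 3.2 with $\Lambda=16d^2$.

Taylor's formula for the log normalizing constant gives
$$\mathrm{KL}(w)=\sum_j\int_0^1(1-u)\operatorname{Var}_{a+u(a^\star-a)}\Big(\sum_i(a_{ji}-a^\star_{ji})\ell_{ji}\Big)\,du.\tag{5}$$

We now rescale the iteration. Let $\hat p_{ji}$ be the cell frequencies in the subsample and $\theta,\theta'$ the two draws. Define
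$$x_{ji}=\frac{a_{ji}}{N\sqrt{\mu_{ji}}},\quad x^\star_{ji}=\frac{p_{ji}}{\sqrt{\mu_{ji}}},\quad\hat x_{ji}=\frac{\hat p_{ji}}{\sqrt{\mu_{ji}}},\quad v_{ji}=\sqrt{N\mu_{ji}}\,\big(\ell_{ji}(\theta)-\ell_{ji}(\theta')\big).$$
The map $w\mapsto x$ is $\sqrt M/N$ times an isometry. Initially $x_{ji}=\sqrt{\mu_{ji}}$, and the entries of $x^\star$ are of order one. Update (1) becomes
$$x'=(x-\eta h)_+,\qquad h=v\,\langle v,x-\hat x\rangle,\qquad\eta=\frac{\gamma M}{2N}.$$
Expectations below are conditional on the past. The matrix $\Sigma=\mathbb Evv^\top$ is block diagonal with $2\times2$ blocks $\Sigma_j$. With $\Delta=x-x^\star$, we have $\mathbb Eh_j=\Sigma_j\Delta_j$. Put $T_j=\operatorname{tr}\Sigma_j$ and $\sigma_j^2=\mathbb E\|h_j\|^2$.

**Lemma B.2.** *For all $x\ge0$, all $S\in[N]$ and all $j$:*

*(a) $\|\Sigma_jx_j\|\le CT_j/N$.*

*(b) $\mathbb E\|h_j\|^4\le C\sigma_j^4$ and $\sigma_j^2\le CT_j(\Delta^\top\Sigma\Delta+\operatorname{tr}\Sigma/S)$.*

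*(c) If $S\le N/2$, then $\sigma_j\ge cT_j/\sqrt S$.*

*(d) If $\|x_j\|\ge\|x_j^\star\|/2$, the cosine $\varphi$ of the angle between $x_j$ and $v_j$ satisfies $\mathbb E\varphi^{24}\le CN^{-12}$.*

*Proof.* (a) The entries of $\Sigma_jx_j$ are $2\sqrt{\mu_{ji}}\operatorname{Cov}_w(\ell_{ji},L_w)$. Also $T_j\ge cN\operatorname{Var}_w(\ell_{j1}-\ell_{j0})\ge cN\sum_i1/b_{ji}$. Now apply (4).

(b) By Lemma B.1, linear forms in $v$ have comparable $L^8$ and $L^2$ norms. For independent copies $(U,V)$ and $(U',V')$ of a random pair, expanding the product shows that
$$\mathbb E(U-U')^2(V-V')^2\ge2\operatorname{Var}U\operatorname{Var}V.$$
Together with Hölder's inequality, these facts give, for fixed $k$,
$$\mathbb E\|v_j\|^2\langle v,k\rangle^2\asymp T_j\,k^\top\Sigma k,\qquad\mathbb E\|v_j\|^4\langle v,k\rangle^4\le C\,T_j^2(k^\top\Sigma k)^2.\tag{6}$$

A linear form in $\hat x-x^\star$ is a centered sample mean from a population in which each value has frequency at least $1/(4d)$. Let $R$ be the range of these values. For $S\le N/2$, the sample mean has variance $\asymp R^2/S$ and fourth central moment at most $CR^4/S^2$. For $S>N/2$, the vector $\hat x-x^\star$ is zero or a multiple of the corresponding vector for the complementary sample.

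In all cases, affine forms in $\hat x$ thus have comparable $L^4$ and $L^2$ norms, and $\mathbb E\|\hat x-x^\star\|^2\le C/S$. For $k=x-\hat x$, the quantity $k^\top\Sigma k$ is a sum of squares of such forms. Hence $\mathbb E(k^\top\Sigma k)^2\le C(\mathbb Ek^\top\Sigma k)^2$. Averaging (6) over $\hat x$ proves (b).

(c) The two entries of $v_j$ have opposite signs. Given $v$, the variable $\langle v,\hat x\rangle$ is therefore a sample mean from a population with range at least $\|v_j\|$. So $\mathbb Ek^\top\Sigma k=\mathbb E\langle v,x-\hat x\rangle^2\ge cT_j/S$, and (6) applies.

(d) By Cauchy's mean value theorem, $(v_{j1},v_{j0})$ is proportional to $(\sqrt{\mu_{j1}}(1-\tilde\theta),-\sqrt{\mu_{j0}}\,\tilde\theta)$ for some $\tilde\theta$ between $\theta_j$ and $\theta_j'$. This vector has norm at least $c$, and its inner product with $x_j$ is $(a_{j1}-n_j\tilde\theta)/N$. Since $n_j\asymp N\|x_j\|\ge cN$,
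$$|\varphi|\le C\max\{|\theta_j-a_{j1}/n_j|,\ |\theta_j'-a_{j1}/n_j|\}.$$
The mean of $\theta_j$ is within $1/n_j$ of $a_{j1}/n_j$. Moreover, $\theta_j$ is sub-Gaussian with variance proxy $1/(4(n_j+3))$ (Marchal and Arbel, 2017). The moment bound follows. ∎

### B.2 The Lower Bound

Fix a group and drop the subscript $j$, so that $x$, $x^\star$, $v$, $h$ and $\Delta$ lie in $\mathbb R^2$. For $\delta\in[N^{-1/4},1]$ and $\lambda\in[8/\delta,\sqrt N]$, define
$$\tau=N^{-1/2},\qquad z=x+\tau x^\star,\qquad y=\log\frac{\|z\|^2}{(1+\tau)^2\|x^\star\|^2},\qquad f=\min\{1,e^{-\lambda(y-\delta)}\}.$$
The small shift by $\tau x^\star$ is what yields the sharp dependence on $\delta$. By the triangle inequality,
$$f<1\quad\Longrightarrow\quad\|x\|\ge e^{\delta/2}\|x^\star\|.\tag{7}$$

**Lemma B.3.** *For every state and every $\eta\ge0$, the next value $f'$ satisfies $\mathbb Ef'\le f+C\lambda S/N^2$. If $S\le N/2$, then $\mathbb Ef'\le f+C\lambda\delta^2S/N^2$.*

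*Proof.* The claim is trivial if $f=1$, so assume $y>\delta$.

*Step 1: a single step can barely shrink $z$.* Let $\varphi$ now denote the cosine between $z$ and $v$. By (7), the shift adds at most $\tau$ to the bound on the cosine. Lemma B.2(d) therefore still gives $\mathbb E\varphi^{24}\le CN^{-12}$. The event $\mathcal G=\{\varphi^2\le N^{-3/4}\}$ fails with probability at most $CN^{-3}$.

Put $Y=\|(z-\eta h)_+\|^2/\|z\|^2-1$. Since $x'+\tau x^\star\ge(z-\eta h)_+$ coordinatewise, $f'\le f(1+Y)^{-\lambda}$. Thus
$$\mathbb Ef'\le fR+CN^{-3},\qquad R=\mathbb E\big[(1+Y)^{-\lambda}\mathbb 1_{\mathcal G}\big].\tag{8}$$
The term $CN^{-3}$ is harmless because $\lambda\delta^2\ge N^{-1/4}$.

The entries of $v$ have opposite signs, so $v$ has a nonnegative unit normal $n$. As $h$ is parallel to $v$,
$$\langle(z-\eta h)_+,n\rangle\ge\langle z,n\rangle=\|z\|\sqrt{1-\varphi^2}.$$
Hence $Y\ge-\varphi^2$, and
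$$(1+Y)^{-\lambda}\le1+2N^{-1/4}\le2\qquad\text{on }\mathcal G.\tag{9}$$
If $y\ge\frac12\log N$, then $f\le e^8N^{-4}$ and the lemma follows from (8) and (9). We may thus assume $\|z\|\le CN^{1/4}$. We may also assume $\sigma>0$, since otherwise $f'=f$.

*Step 2: projection does not remove the noise.* We have $|\langle z,h\rangle|=|\varphi|\|z\|\|h\|$. Cauchy–Schwarz and Lemma B.2(b) give
$$\mathbb E\langle z,h\rangle^2\le C\|z\|^2\sigma^2/N.\tag{10}$$
Since $z=\Delta+(1+\tau)x^\star$,
$$(1+\tau)\langle x^\star,\mathbb Eh\rangle=\langle z,\mathbb Eh\rangle-\Delta^\top\Sigma\Delta\le CN^{-1/4}\sigma .$$
The fourth moment bound also implies $\mathbb E\|h\|\ge c\sigma$. Therefore
$$2\langle x^\star,\mathbb Eh_-\rangle=\langle x^\star,\mathbb E|h|\rangle-\langle x^\star,\mathbb Eh\rangle\ge c\sigma.$$
By the Paley–Zygmund inequality, there is a $c_1=c_1(d)\in(0,\frac14]$ such that
$$\mathbb P(\|h_-\|\ge c_1\sigma)\ge c_1.\tag{11}$$

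*Step 3: the inward drift is small.* Let $\xi=\langle z,\mathbb Eh\rangle/(\|z\|\sigma)$. By (10), $\xi^2\le C/N$. We claim that
$$\xi\le Cy\sqrt S/N\qquad\text{if }S\le N/2.\tag{12}$$
Write $\Delta=r\,x/\|x\|+e\,x^\perp$, where $x^\perp$ is a unit vector orthogonal to $x$. Both $x$ and $x^\star$ are nonnegative and $\|x\|\ge\|x^\star\|$. Hence $0\le r\le\|x\|$ and
$$r\le\|x\|-\|x^\star\|+|e|\le\|z\|(y/2+\tau)+|e|.$$
Lemma B.2(a) gives $(x^\perp)^\top\Sigma x^\perp\ge T/2$, and then $\Delta^\top\Sigma\Delta\ge Te^2/2-CT|e|/N$. Using $z=(1+\tau)x-\tau\Delta$,
$$\langle z,\mathbb Eh\rangle=(1+\tau)\langle\Sigma x,\Delta\rangle-\tau\Delta^\top\Sigma\Delta\le\frac{CT}N\big(\|z\|(y+\tau)+|e|\big)-\frac{\tau Te^2}2 .$$
The terms involving $e$ sum to at most $CT/(\tau N^2)=CT\tau/N$. Since $\tau\le y$ and $\|z\|\ge c$, the right side is at most $CT\|z\|y/N$. Lemma B.2(c) now proves (12).

*Step 4: optimizing over the learning rate.* Define
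$$\iota=\frac{\eta\sigma}{\|z\|},\qquad X=-\frac{2\eta\langle z,h\rangle}{\|z\|^2},\qquad B=c_1^2\iota^2\,\mathbb 1\{\|h_-\|\ge c_1\sigma\}.$$
By (2), (10) and (11),
$$Y\ge X+B,\qquad\mathbb EX=-2\xi\iota,\qquad\mathbb EX^2\le C\iota^2/N,\qquad\mathbb EB\ge c_1^3\iota^2 .$$

Suppose first that $\lambda\iota^2\ge1$. Then $\mathbb P(|X|>c_1^2\iota^2/2)\le C\lambda/N\le CN^{-1/2}$. With probability at least $c_1/2$, we therefore have $\lambda Y\ge c_1^2/2$ and $(1+Y)^{-\lambda}\le(1+c_1^2/2)^{-1}$. Combined with (9), this gives $R\le1$ for large $N$.

Suppose instead that $\lambda\iota^2<1$, and put $\zeta=\lambda(X+B)$. On $\mathcal G$,
$$(1+Y)^{-\lambda}\le1-\zeta+2\zeta^2 .$$
For $\zeta\ge-\frac12$ this follows from $(1+Y)^\lambda\ge1+\zeta$, and for $\zeta<-\frac12$ it follows from (9). The right side is always positive, and $\lambda B\le\frac1{16}$. Hence
$$R\le1+2\lambda\xi\iota-\lambda\mathbb EB+4\lambda^2\mathbb EX^2+4\lambda^2\mathbb EB^2\le1+\lambda(2\xi\iota-c\iota^2)\le1+C\lambda\xi_+^2 .$$

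In both cases $\mathbb Ef'\le f+C\lambda f\xi_+^2+CN^{-3}$. If $S>N/2$, use $\xi^2\le C/N\le CS/N^2$. If $S\le N/2$, use (12) together with $fy^2\le\delta^2$. The last inequality holds because $y^2e^{-\lambda(y-\delta)}$ decreases for $y\ge\delta\ge2/\lambda$. ∎

**Proof of Theorem 3.5.** Let $k=\max\{8,\log(2d/\alpha)\}$ and $\lambda=k/\delta$. Then $\lambda\le\sqrt N$ once $N_0$ is large enough. Consider a group with $\delta_j\ge3\delta$. Initially $y\ge\delta_j-2\tau\ge2\delta$, so $f\le e^{-k}\le\alpha/(2d)$.

Stop when $f=1$ or when the next iteration would exceed the budget. This is a bounded stopping time, because $S_t\ge1$ is chosen in advance. For either budget in the theorem, Lemma B.3 and optional stopping bound the probability of reaching $f=1$ by $\alpha/(2d)+Ckc$. This is at most $\alpha/d$ when the constant $c$ in the budget is small enough. Take a union bound over the groups.

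While $f<1$, (7) gives a cell of the group with $a_{ji}\ge e^{\delta/2}a^\star_{ji}$. Along the segment in (5), the Beta parameter of that cell is at most $2a_{ji}$. The quantity $Q$ of Lemma B.1 is therefore at least $(1-e^{-\delta/2})^2/4\ge\delta^2/36$. The group contributes at least $\delta^2/864$ to (5). ∎

### B.3 The Upper Bound

**Proof of Theorem 3.6.** Choose $r_0=r_0(d)$ so that $x^\star/2\le x\le2x^\star$ on the ball $\mathcal R=\{\|\Delta\|\le r_0\}$. Write $x_j=q_jx_j^\star/\|x_j^\star\|+e_j\mathbf n_j$, where $\mathbf n_j$ is a unit vector orthogonal to $x_j^\star$. Set
$$D_j=\|x_j\|^2-\|x_j^\star\|^2,\qquad\mathcal E=\sum_je_j^2,\qquad\mathcal D=\sum_jD_j^2 .$$
Here $\mathcal E$ measures the error in posterior location, and $\mathcal D$ the error in scale.

*Step 1: estimates on $\mathcal R$.* All Beta parameters are of order $N$. Lemma B.1 gives $T_j\asymp1$ and $x_j^\top\Sigma_jx_j\asymp1/N$.

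For $k=a_j-a_j^\star$, the quantity $k_1b_0-k_0b_1$ is constant along the segment from $a_j$ to $a_j^\star$. It equals
$$a_{j1}a^\star_{j0}-a_{j0}a^\star_{j1}+k_1-k_0=O(N^2|e_j|+N\|\Delta_j\|).$$
So $Q\le C(Ne_j^2+\|\Delta_j\|^2)$ along that segment. Since $\|\Delta\|^2\le C(\mathcal D+\mathcal E)$, Lemma B.1 and (5) give
$$\mathrm{KL}(w)\le C(N\mathcal E+\mathcal D),\qquad\Delta^\top\Sigma\Delta\le C(\mathcal E+1/N).\tag{13}$$
With $V=\mathcal E+1/S$, Lemma B.2(b,d) then yields
$$\mathbb E\|h\|^2\le C(\Delta^\top\Sigma\Delta+1/S)\le CV,\qquad\mathbb E\|h\|^4\le CV^2,\qquad\mathbb E\langle x_j,h_j\rangle^2\le CV/N.\tag{14}$$

For the drift, let $\beta=\|x^\star_j\|/q_j\in[\frac12,2]$. Then
$$\Delta_j=(1-\beta)x_j+\beta e_j\mathbf n_j,\qquad1-\beta=\frac{D_j-e_j^2}{q_j(q_j+\|x_j^\star\|)}.$$
By Lemma B.2(a), $\Sigma_j$ is within $O(1/N)$ of $T_j$ times the projection orthogonal to $x_j$. In particular, $\mathbf n_j^\top\Sigma_j\mathbf n_j\ge c$. Substituting into $\mathbb Eh_j=\Sigma_j\Delta_j$ and applying Young's inequality,
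$$e_j\langle\mathbf n_j,\mathbb Eh_j\rangle\ge ce_j^2-C/N^2,\qquad D_j\langle x_j,\mathbb Eh_j\rangle\ge(cD_j^2-Ce_j^2)/N.\tag{15}$$

*Step 2: one iteration.* Take $\eta=\kappa S/N$, that is, $\gamma=2\kappa S/M$. Here $1/N\le\kappa\le\kappa_0$, and $\kappa_0$ is small. Put $\nu=S/N^2$, and let a superscript $+$ denote the value after the unprojected step $x-\eta h$. From (14) and (15),
$$\mathbb E\|\Delta^+\|^2\le\|\Delta\|^2+C\nu\kappa^2,\qquad\mathbb E\,\mathcal E^+\le(1-c\eta)\mathcal E+C\eta\kappa/N.\tag{16}$$
Squaring $D_j^+=D_j-2\eta\langle x_j,h_j\rangle+\eta^2\|h_j\|^2$ gives
$$\mathbb E(D_j^+)^2\le(1-c\eta/N)D_j^2+C\big(\eta\mathcal E/N+|D_j|\eta^2V+\eta^2V/N+\eta^4V^2\big).$$
Now use $\max\{\eta,1/N\}\le\kappa$ and $\eta^2/S=\eta\kappa/N$, and apply Young's inequality to $|D_j|\kappa$. This yields
$$\mathbb E\,\mathcal D^+\le(1-c\eta/N)\mathcal D+C\eta\kappa\,\mathcal E+C\eta\kappa^2/N.\tag{17}$$

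Let $(\kappa_t)$ be nonincreasing, and let $\mathcal A_t$ be the event that all iterates up to time $t$ lie in $\mathcal R$. On this event the projection has been inactive. For a large enough $C_1=C_1(d)$, (16) and (17) show that $u_t=\mathbb E[(\mathcal D_t+C_1\kappa_t\mathcal E_t)\mathbb 1_{\mathcal A_t}]$ satisfies
$$u_{t+1}\le(1-c_2\nu\kappa_t)u_t+C_2\nu\kappa_t^3,\tag{18}$$
where $c_2$ and $C_2$ depend only on $d$.

*Step 3: the schedule.* Let $\varepsilon'=c_3\varepsilon$ with $c_3<\kappa_0^2$. Define $\bar\kappa_t=(1/\kappa_0+c_2\nu t/4)^{-1}$, and let $t_1$ be the first time at which $\bar\kappa_t\le\sqrt{\varepsilon'}$. Use $\kappa_t=\bar\kappa_t$ before $t_1$ and $\kappa_t=\varepsilon'$ from then on. Stop at $t_2=t_1+\lceil1/\nu\rceil$. For large $N$, all these values are at least $1/N$.

We have $\sum_{t<t_2}\nu\kappa_t^2\le C\kappa_0$, and projection does not increase $\|\Delta\|$. Stopping the first recursion in (16) on exit from $\mathcal R$ gives
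$$\mathbb P(\mathcal A_{t_2}^c)\le(\|\Delta_0\|^2+C\kappa_0)/r_0^2 .$$
Since $\|\Delta_0\|=\|w_0-w^\star\|/\|w_0\|$, this is at most $\alpha/2$ when $\kappa_0$ and the constant $c$ in the theorem are small. Fix them.

Because $\bar\kappa_{t+1}^2\ge(1-c_2\nu\bar\kappa_t/2)\bar\kappa_t^2$, induction in (18) gives $u_t\le C_3\bar\kappa_t^2$ for $t\le t_1$, where $C_3=\max\{C/\kappa_0^2,\,2C_2/c_2\}$. The bound $u_t\le C_3\varepsilon'$ then persists until $t_2$. During the second phase, (16) gives
$$\mathbb E[\mathcal E_{t_2}\mathbb 1_{\mathcal A_{t_2}}]\le Ce^{-c\varepsilon'N}+C\varepsilon'/N .$$
As $\varepsilon'\ge c_3N^{-1/2}$, (13) implies $\mathbb E[\mathrm{KL}(w_{t_2})\mathbb 1_{\mathcal A_{t_2}}]\le C(1+C_3)\varepsilon'$ for large $N$. Choose $c_3$ so that Markov's inequality contributes failure probability at most $\alpha/2$. Finally, $St_2\le CN^2/\sqrt{\varepsilon'}$. ∎

### B.4 Uniformly Drawn Coresets

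**Proof of Corollary 3.7.** Define
$$\mu_j=\sum_i\mu_{ji},\qquad Z_j=\sum_i(\mu_{ji}-p_{ji}),\qquad\chi_j=8d\sum_i(\mu_{ji}-p_{ji})^2 .$$
Then $\mathbb E\chi_j\le16/M$. By Chernoff's bound, the coreset is balanced except with probability at most $4de^{-M/(32d)}$. For a balanced coreset, expanding $\|x_j^\star\|^2=\sum_ip_{ji}^2/\mu_{ji}$ and using $-\log u\ge1-u$ gives
$$\delta_j\ge\frac{2Z_j-\chi_j}{\mu_j},\qquad\frac{\|w_0-w^\star\|^2}{\|w_0\|^2}\le\sum_j\chi_j.\tag{19}$$

(a) The assumed range of $\varepsilon$ forces $N\ge M^2/c^2$, so $N$ is large and $M\le N/2$. A standardized hypergeometric variable is asymptotically normal whenever its variance diverges (Hájek, 1960). For $M\ge M_0$, it follows that $|Z_1|\ge c'/\sqrt M$ with probability at least $1-\alpha/4$, where $c'=c'(d,\alpha)>0$. Since $\sum_jZ_j=0$, we have $\max_jZ_j\ge|Z_1|/d$.

Apply Markov's inequality to $\sum_j\chi_j$ and use (19). With probability at least $1-\alpha/2$, the coreset satisfies the hypotheses of Theorem 3.6 and $\max_j\delta_j\ge3c''/\sqrt M$, for some $c''=c''(d,\alpha)\in(0,1)$.

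Choose $c$ so that $30\sqrt\varepsilon\le c''/\sqrt M$. Theorem 3.5 with failure probability $\alpha/2$ gives the first claim when $\delta=c''/\sqrt M$ and the second when $\delta=30\sqrt\varepsilon$. In both cases $\delta^2/864>\varepsilon$. Theorem 3.6 gives the third claim.

(b) All unnamed constants in this part are absolute. For $d\le M\le N/2$,
$$\mathbb EZ_j=0,\qquad\mathbb EZ_j^2\ge\frac1{16dM},\qquad\mathbb EZ_j^4\le\frac C{(dM)^2}.$$
Thus $\mathbb E(Z_j)_+=\frac12\mathbb E|Z_j|\ge c/\sqrt{dM}$. The Paley–Zygmund inequality gives $\mathbb P(Z_j\ge c_4/\sqrt{dM})\ge c_4$ for an absolute $c_4\in(0,1)$.

For large $C_0$, the probability that the coreset is unbalanced or that $\chi_j>c_4/\sqrt{dM}$ is at most $c_4/2$. Set $\delta=\frac{c_4}{12}\sqrt{d/M}$. By (19), for each $j$, with probability at least $c_4/2$ the coreset is balanced and $\delta_j\ge3\delta$.

The number of such groups is at most $d$ and has mean at least $c_4d/2$. It is therefore at least $c_4d/4$ with probability at least $c_4/4$. On that event the coreset is balanced, so an exact coreset exists, and Theorem 3.5 with $\alpha=1/2$ completes the proof. ∎
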